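\documentclass[pra,aps,10pt,twocolumn]{revtex4-2}
\usepackage{amsfonts,amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Hid}{\operatorname{Hid}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\vect}[1]{|#1\rangle\!\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ext}{\eta_{\operatorname{ext}}}
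\allowdisplaybreaks

\begin{document}

\title{No exact superactivation from PPT and two-extendible channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A channel with positive partial transpose (PPT) and a two-extendible channel both have zero quantum capacity, and yet Smith and Yard showed that such a pair can carry quantum information with asymptotically vanishing error. Here we prove that, for finite-dimensional channels and finitely many uses, the error can never be zero. The reason is that, up to an invertible filter at the input, every PPT channel has the same confusability graph as a two-extendible channel. More generally, we show that no tensor product of PPT channels, channels with zero private capacity, and channels satisfying Wu's generalized PPT criterion can transmit one qubit or one private bit exactly. The unextendible-entanglement bound of Singh and Wilde on zero-error capacities therefore holds even when all of these channels are free. We also give a quantitative statement. If a PPT channel has input dimension $a$ and output dimension $b$, then a qubit sent through it and a two-extendible channel of any size has infidelity at least $1/(16ab^3)$, and an inverse-polynomial infidelity is attainable. For the PPT channel of Smith and Yard with arbitrary two-extendible assistance, we determine the error exponent for sending one qubit to within a factor of two. Finally, we construct channels with arbitrarily small quantum capacity and no zero-error classical capacity that do transmit a qubit exactly when paired with a two-extendible channel. Whether zero-capacity channels of some other kind can superactivate exactly remains open.
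\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The value of a quantum communication link depends on the other links that are available with it. The best known instance is the superactivation of quantum capacity~\cite{SY08}, which combines two different reasons for a channel to be useless. A two-extendible, or antidegradable, channel has zero quantum capacity because of the no-cloning theorem. A PPT channel has zero quantum capacity because the entanglement that it distributes cannot be distilled. Each class is closed under tensor products, but the product of one channel from each class can have positive capacity.

It is natural to ask how good the resulting link can be with finite resources. For the pair in~\cite{SY08}, seventeen uses give a fidelity that neither channel can reach alone~\cite{PBDW26}. At the other extreme lies \emph{exact superactivation}, in which finitely many uses of zero-capacity channels transmit a qubit with no error at all. Leung and Matthews raised this possibility~\cite{LM14}. They found a PPT-preserving code that sends a qubit exactly through a channel with no quantum capacity, and they observed that an implementation of such a code by means of PPT channels would be an extreme form of superactivation.

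Existing results do not settle the matter. Zero-error capacities can be superactivated~\cite{Duan09,CCH09,CS09}, but the channels in those works are only required to have vanishing \emph{zero-error} capacity. A PPT state cannot be an exact private bit~\cite{HA06}, and there are quantitative versions of this fact~\cite{BHHJS13,DBH26}. These results do not apply once a two-extendible channel is added, because the joint channel is in general not PPT.

A systematic approach to exact tasks is provided by the resource theory of unextendibility~\cite{KDWW18,WWW19,SW24a}. Singh and Wilde~\cite{SW24} introduced the min-geometric unextendible entanglement of a channel, and they showed that it is a subadditive upper bound on the zero-error quantum and private capacities. Their bound vanishes on two-extendible channels and on channels with a full-rank Choi operator. It gives no general conclusion for PPT channels with a rank-deficient Choi operator, and the channel of Smith and Yard is of this type.

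In this paper, we show that at zero error the PPT obstruction is a special case of the no-cloning obstruction. All channels are finite dimensional throughout. We now describe our contributions, which are summarized in Table~\ref{tab:results}.

First, we prove that every PPT channel has the same confusability graph as a two-extendible channel, up to an invertible filter at the input (Theorem~\ref{thm:ppt}). The two channels then have the same exact codes, up to the filter, in the presence of any third channel. The two-extendible channel is explicit, and it is built from the square of the Choi operator. There is no such replacement for codes with vanishing error, since it would contradict~\cite{SY08}.

Next we rule out exact superactivation for every class of zero-capacity channels that we are aware of (Theorem~\ref{thm:nogo}). Besides PPT channels, the theorem covers all channels with zero private capacity, including the recent examples in~\cite{ZW26a,Hirche26,DBH26}, and all channels that satisfy the generalized PPT criterion of Wu~\cite{Wu26}. No tensor product of these channels transmits even one private bit exactly. This answers the question of Leung and Matthews in the negative for all of these channels. It also shows that superactivation of the \emph{private} capacity~\cite{ZW26b,GHE26} is never exact, with no restriction on the type of channel.

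We then bound the error from below. With unlimited two-extendible assistance, the smallest infidelity attainable for a qubit using a PPT channel with input and output dimensions at most $d\ge16$ lies between $1/(16d^4)$ and $2d^{-1/4}$ (Corollary~\ref{cor:poly}). For the PPT channel of Smith and Yard with such assistance, the error exponent for one qubit lies between $0.0107$ and $0.0216$ bits per use (Theorem~\ref{thm:SY}).

Lastly, we show that the no-go theorem is sensitive to arbitrarily small amounts of capacity. A two-extendible channel can activate, exactly and in a single use, a channel with arbitrarily small quantum capacity and no zero-error classical capacity (Theorem~\ref{thm:activation}). This bears on the closing question of~\cite{SW24}, which asks whether a channel that is useless for zero-error private communication can boost the probabilistic distillable key of a state. The examples of~\cite{CS09} can be used to see that it can. In our example the boosting channel is two-extendible, and so it is free in the resource theory of unextendibility.

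We do not prove that exact superactivation is impossible for \emph{arbitrary} channels with zero quantum capacity. Our results show that an example would need a channel whose capacity vanishes for a reason other than those above.

\begin{table*}
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Channel used with a two-extendible channel & Best infidelity for one qubit & Reference\\
\hline\hline
Products of PPT, generalized PPT, and zero-private-capacity channels & nonzero & Theorem~\ref{thm:nogo}\\
PPT, input dimension $a$, output dimension $b$ & at least $1/(16ab^3)$ & Theorem~\ref{thm:floor}\\
Choi operator invariant under partial transpose & at least $1/(4b)$ & Theorem~\ref{thm:floor}\\
$n$ uses of the Smith--Yard PPT channel, $\beta\approx0.985$ & between $\beta^{n+O(\sqrt n)}$ and $\beta^{\lfloor n/2\rfloor}$ & Theorem~\ref{thm:SY}\\
A family with arbitrarily small quantum capacity & zero & Theorem~\ref{thm:activation}\\
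\hline
\end{tabular}
\end{center}
\caption{Summary of results. The lower bounds hold for every finite-dimensional two-extendible partner, and the upper bounds hold for a suitable one.}
\label{tab:results}
\end{table*}

The remaining sections cover the following material:
\begin{itemize}
\item Section~\ref{sec:prelim}: Notation, two-extendible channels, and exact codes.
\item Section~\ref{sec:zeroext}: Zero-error two-extendibility, and the proof that PPT channels have this property.
\item Section~\ref{sec:applications}: Applications to exact superactivation, zero-error capacities, and probabilistic key distillation.
\item Section~\ref{sec:error}: Lower and upper bounds on the error of superactivation.
\item Section~\ref{sec:activation}: Exact activation of channels with small capacity.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

In this section we fix notation and collect the standard facts that we need.

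\subsection{Quantum states and channels}

We write $\cL(A)$ for the linear operators on a system $A$, $T_B$ for the partial transpose on $B$, and $\sigma_X,\sigma_Y,\sigma_Z$ for the Pauli operators. The symbol $\Phi$ denotes a maximally entangled state, and $\pi$ denotes a maximally mixed state. Identity factors are often omitted.

Let $\cN_{A\to B}$ be a completely positive (CP) map with Kraus operators $\{K_e\}_e$. Its Choi operator and its complementary map are
\begin{align}
\Gamma^{\cN}_{AB}&\coloneqq\sum_{i,j}\kb{i}{j}_A\otimes\cN(\kb{i}{j}),\\
\cN^c(X)&\coloneqq\sum_{e,f}\Tr[K_eXK_f^\dagger]\,\kb{e}{f}_E,
\end{align}
and we have $\cN(X)=\Tr_A[X^T\Gamma^{\cN}]$. A channel is a trace-preserving CP map, and it is PPT if $T_B(\Gamma^{\cN})\ge0$.

Set $\vect{K}\coloneqq\sum_i|i\rangle\otimes K|i\rangle$ and $Y\coloneqq\sum_e\vect{K_e}\langle e|$. Then $\Gamma^{\cN}=YY^\dagger$ and $\cN^c(X)^T=Y^\dagger X^TY$. Writing $\overline X=(X^T)^\dagger$, we obtain
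\begin{equation}\label{eq:HS}
\Vert\cN^c(X)\Vert_2^2=\Tr\!\left[\Gamma^{\cN}X^T\Gamma^{\cN}\overline X\right].
\end{equation}
We call the kernel of $\cN^c$ the \emph{hidden space} of $\cN$. If $\Pi$ is the projection onto the support of $\Gamma^{\cN}$, then
\begin{equation}\label{eq:hid}
\Hid(\cN)\coloneqq\ker\cN^c=\{X\in\cL(A):\Pi X^T\Pi=0\}.
\end{equation}
The hidden space is closed under adjoints. It is the orthogonal complement of the confusability graph $\operatorname{span}\{K_f^\dagger K_e\}_{e,f}$~\cite{DSW13}, so the two objects carry the same information. For a channel, every hidden operator is traceless. The formula for the kernel of a tensor product gives
\begin{multline}\label{eq:hidtensor}
\Hid(\cN_1\otimes\cN_2)\\=\Hid(\cN_1)\otimes\cL(A_2)+\cL(A_1)\otimes\Hid(\cN_2).
\end{multline}

\subsection{Two-extendible channels}

A CP map $\cM_{A\to B}$ is two-extendible if some CP map from $A$ to $B_1B_2$ has both of its marginals equal to $\cM$. This property is preserved under tensor products. A channel is two-extendible if and only if it is antidegradable, meaning that $\cM=\mathcal D\circ\cM^c$ for some channel $\mathcal D$~\cite{ML09}. A noiseless classical channel is two-extendible. Hence, whenever we allow an arbitrary two-extendible channel, we also allow public classical communication from Alice to Bob.

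One example is used repeatedly. The \emph{coin channel} $\cC$ takes a bipartite input $C_1C_2$ and delivers one of the two parts, chosen at random and labeled:
\begin{equation}\label{eq:coin}
\cC(X)\coloneqq\tfrac12\Tr_{C_2}[X]\oplus\tfrac12\Tr_{C_1}[X].
\end{equation}
It has the isometric extension $|u\rangle|v\rangle\mapsto(|u\rangle|v\rangle+|v\rangle|u\rangle)/\sqrt2$, where the right-hand side is read in $(C_1\oplus C_2)^{\otimes2}$. Thus $\cC$ is a symmetric channel in the sense of~\cite{SSW08}. In particular, it is two-extendible, and we may take $\cC^c=\cC$.

\subsection{Exact codes}

\begin{definition}
An exact private code of size $m$ for a channel $\cN$ is a tuple of input states $\rho_1,\ldots,\rho_m$ such that the states $\cN(\rho_x)$ are mutually orthogonal and the states $\cN^c(\rho_x)$ are all equal.
\end{definition}

Suppose that an encoder and a decoder turn $\cN$ into the $m$-dimensional identity channel. The environment then learns nothing about the input, so the encoded basis states form an exact private code of size $m$. It therefore suffices to prove our impossibility results for private codes.

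\begin{lemma}\label{lem:codes}
Nonzero positive semidefinite operators $\rho_1,\ldots,\rho_m$ are a common multiple of an exact private code for a channel $\cN$ if and only if, for all $x\ne y$,
\begin{equation}\label{eq:code}
\rho_x-\rho_y\in\Hid(\cN),\qquad\rho_x\cL(A)\rho_y\subseteq\Hid(\cN).
\end{equation}
The second condition alone is equivalent to the orthogonality of $\cN(\rho_x)$ and $\cN(\rho_y)$.
\end{lemma}

\begin{proof}
The first condition says that $\cN^c(\rho_x)=\cN^c(\rho_y)$, and it forces the traces to be equal. For the second, note that
\begin{equation}
\Tr[\cN(\rho_x)\cN(\rho_y)]=\sum_{e,f}\big\Vert\rho_y^{1/2}K_f^\dagger K_e\rho_x^{1/2}\big\Vert_2^2.
\end{equation}
This vanishes if and only if $\Tr[K_f^\dagger K_e\rho_xW\rho_y]=0$ for all $e$, $f$, and $W\in\cL(A)$.
\end{proof}

When the $\rho_x$ have rank one, the conditions in~\eqref{eq:code} are the Knill--Laflamme conditions~\cite{KL97}. The corresponding vectors then span a subspace that is transmitted exactly.

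\section{Zero-error two-extendibility}\label{sec:zeroext}

Lemma~\ref{lem:codes} shows that exact codes depend on a channel only through its hidden space. In this section we use that freedom to replace various zero-capacity channels with two-extendible ones.

\subsection{Comparing channels at zero error}

\begin{definition}
For channels $\cN$ and $\cM$ with the same input system, we write $\cN\preceq\cM$ if there is an invertible operator $G$ such that
\begin{equation}
G\Hid(\cN)G^\dagger\subseteq\Hid(\cM).
\end{equation}
We call $\cN$ zero-error two-extendible if $\cN\preceq\cM$ for some two-extendible channel $\cM$.
\end{definition}

\begin{proposition}\label{prop:order}
The following statements hold.
\begin{enumerate}
\item If $\cN\preceq\cM$ and $\cN$ has an exact private code, then $\cM$ has one of the same size and with the same ranks.
\item If $\cN_1\preceq\cM_1$ and $\cN_2\preceq\cM_2$, then $\cN_1\otimes\cN_2\preceq\cM_1\otimes\cM_2$.
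\item Zero-error two-extendible channels are closed under tensor products, and they have no exact private code of size two.
\end{enumerate}
\end{proposition}

\begin{proof}
If the operators $\rho_x$ satisfy~\eqref{eq:code} for $\cN$, then the operators $G\rho_xG^\dagger$ satisfy it for $\cM$. This proves the first statement. The second follows from~\eqref{eq:hidtensor} with the filter $G_1\otimes G_2$, and it implies the closure in the third. Finally, if $\cM=\mathcal D\circ\cM^c$, then $\cM^c(\rho_1)=\cM^c(\rho_2)$ implies $\cM(\rho_1)=\cM(\rho_2)$. A two-extendible channel thus has no exact private code of size two, and the first statement completes the proof.
\end{proof}

To show that a channel is zero-error two-extendible, it suffices to split the input into two parts, neither of which sees the hidden space.

\begin{lemma}\label{lem:split}
Let $V\colon A\to B\otimes E$ be an injective linear map, and let $G\coloneqq(V^\dagger V)^{1/2}$. There is a two-extendible channel $\cM$ with input $A$ such that $GXG\in\Hid(\cM)$ if and only if
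\begin{equation}\label{eq:both}
\Tr_B[VXV^\dagger]=0\quad\text{and}\quad\Tr_E[VXV^\dagger]=0.
\end{equation}
\end{lemma}

\begin{proof}
The map $U\coloneqq VG^{-1}$ is an isometry. Let $\cM(X)\coloneqq\cC(UXU^\dagger)$, where $\cC$ is the coin channel on $BE$. Then $\cM$ is two-extendible, and $\cM^c(GXG)=\cC(VXV^\dagger)$. By~\eqref{eq:coin}, this operator vanishes exactly when~\eqref{eq:both} holds.
\end{proof}

\subsection{PPT channels}

Our main argument rests on two identities for the partial transpose. We will use the first to show that transposing the output of a PPT channel does not change its hidden space. The second converts the resulting statement about the environment into a statement about the receiver.

\begin{lemma}\label{lem:identities}
Let $Z\in\cL(AB)$, let $\widetilde Z\coloneqq T_B(Z)$, and let $W\in\cL(A)$. Then
\begin{align}
\Tr\big[\widetilde ZW\widetilde ZW^\dagger\big]&=\Tr\big[ZWZW^\dagger\big],\label{eq:id1}\\
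\Tr_A\big[WZ^2\big]&=\big(\Tr_A\big[\widetilde ZW\widetilde Z\big]\big)^T.\label{eq:id2}
\end{align}
If $Z$ is Hermitian and $b$ is the dimension of $B$, then also
\begin{equation}\label{eq:id3}
\Tr_B[Z^2]\ge\tfrac1b\left(\Tr_B[Z]\right)^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=\sum_{i,j}Z_{ij}\otimes\kb{i}{j}_B$, so that $\widetilde Z_{ij}=Z_{ji}$. Both sides of~\eqref{eq:id1} are equal to $\sum_{i,j}\Tr[Z_{ij}WZ_{ji}W^\dagger]$.

The $(i,j)$ entry of the left-hand side of~\eqref{eq:id2} is $\sum_k\Tr[WZ_{ik}Z_{kj}]$. The same entry of the right-hand side is
\begin{equation}
\sum_k\Tr\big[\widetilde Z_{jk}W\widetilde Z_{ki}\big]=\sum_k\Tr[Z_{kj}WZ_{ik}],
\end{equation}
and the two agree by cyclicity of the trace.

For Hermitian $Z$ we have
\begin{equation}
\sum_{i,j}Z_{ij}Z_{ij}^\dagger\ge\sum_iZ_{ii}^2\ge\frac1b\Big(\sum_iZ_{ii}\Big)^2,
\end{equation}
where the last inequality follows by expanding $\sum_{i<j}(Z_{ii}-Z_{jj})^2\ge0$. This is~\eqref{eq:id3}.
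\end{proof}

\begin{theorem}\label{thm:ppt}
For every PPT channel $\cN_{A\to B}$ there are a two-extendible channel $\cM$ and a positive definite operator $G$ such that
\begin{equation}\label{eq:samegraph}
\Hid(\cM)=G\Hid(\cN)G.
\end{equation}
More generally, a channel $\cN_{A\to B}$ is zero-error two-extendible if there is a Hermitian operator $Z_{AB}$ with
\begin{equation}\label{eq:Zcond}
\operatorname{supp}Z\subseteq\operatorname{supp}\Gamma^{\cN},\quad T_B(Z)\ge0,\quad\Tr_B[Z]>0.
\end{equation}
\end{theorem}

\begin{proof}
Let $Z$ satisfy~\eqref{eq:Zcond}, and let $\cN'$ be the CP map with Choi operator $Z^2$. Write $\cN'(X)=\Tr_E[VXV^\dagger]$, so that $(\cN')^c(X)=\Tr_B[VXV^\dagger]$. The operator $V^\dagger V=(\Tr_B[Z^2])^T$ is positive definite by~\eqref{eq:id3}, and hence $V$ is injective.

Since $Z$ and $Z^2$ have the same support,~\eqref{eq:hid} gives
\begin{equation}\label{eq:incl}
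\Hid(\cN)\subseteq\Hid(\cN')=\{X:ZX^TZ=0\}.
\end{equation}
We claim that $\cN'$ itself vanishes on $\Hid(\cN')$. Let $X\in\Hid(\cN')$ and $\widetilde Z\coloneqq T_B(Z)$. Then
\begin{align}
\big\Vert\widetilde Z^{1/2}X^T\widetilde Z^{1/2}\big\Vert_2^2&=\Tr\big[\widetilde ZX^T\widetilde Z\,\overline X\big]\\
&=\Tr\big[ZX^TZ\overline X\big]=0,
\end{align}
where the first equality uses $\widetilde Z\ge0$ and the second is~\eqref{eq:id1}. It follows that $\widetilde ZX^T\widetilde Z=0$. By~\eqref{eq:id2},
\begin{equation}
\cN'(X)=\Tr_A[X^TZ^2]=\big(\Tr_A\big[\widetilde ZX^T\widetilde Z\big]\big)^T=0,
\end{equation}
which proves the claim.

The operators that satisfy both conditions in~\eqref{eq:both} are therefore exactly the elements of $\Hid(\cN')$. Lemma~\ref{lem:split} gives a two-extendible channel $\cM$ with $\Hid(\cM)=G\Hid(\cN')G$, and~\eqref{eq:incl} shows that $\cN\preceq\cM$.

If $\cN$ is PPT, we take $Z=\Gamma^{\cN}$. The inclusion in~\eqref{eq:incl} is then an equality, and we obtain~\eqref{eq:samegraph}.
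\end{proof}

\begin{remark}
The channel $\cM$ does not in general simulate $\cN$. Indeed, $\cN$ can have positive private capacity~\cite{HPHH08}, and $\cM$ cannot. Squaring the Choi operator changes the probabilities of the errors without changing which errors are possible, and an exact code depends only on the latter.
\end{remark}

\subsection{Other channels with zero capacity}

Let $C$ be a copy of $B$, and let $|\Omega\rangle\coloneqq\sum_i|i\rangle_B|i\rangle_C$. We say that $\cN_{A\to B}$ is \emph{generalized PPT} if there is an operator $K_{ABC}$ such that
\begin{equation}\label{eq:wu}
0\le K\le\Gamma^{\cN}\otimes I_C,\quad T_A(K)\ge0,\quad\langle\Omega|K|\Omega\rangle=I_A.
\end{equation}
Wu introduced this criterion and showed that it implies zero quantum capacity~\cite[Theorem~1]{Wu26}. It is satisfied by some channels that are not PPT and have positive private capacity.

\begin{proposition}\label{prop:wu}
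Every generalized PPT channel is zero-error two-extendible.
\end{proposition}

\begin{proof}
Let $Z\coloneqq\Tr_C[K]$, and let $b$ be the dimension of $B$. Then $0\le Z\le b\Gamma^{\cN}$ and $T_B(Z)=T_A(Z)^T\ge0$. Since $\kb{\Omega}{\Omega}\le bI_{BC}$, we also have $\Tr_B[Z]\ge I_A/b$. Thus $Z$ satisfies~\eqref{eq:Zcond}.
\end{proof}

The next case is elementary. The kernel inclusion in its proof is the linear-algebraic part of the signed lifts used in~\cite{ZW26a,Hirche26}.

\begin{proposition}\label{prop:private}
Every channel with zero private capacity is zero-error two-extendible.
\end{proposition}

\begin{proof}
Let $X\in\Hid(\cN)$ be Hermitian. Since $X$ is traceless, $\pi\pm tX$ are states for small $t>0$, and they give the same output to the environment. Suppose that $\cN(X)\neq0$. The uniform ensemble of these two states then has positive Holevo information at the receiver and none at the environment, so that the private capacity is positive~\cite{Dev05,CWY04}. We conclude that $\cN$ vanishes on $\Hid(\cN)$. Now apply Lemma~\ref{lem:split} to an isometric extension of $\cN$.
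\end{proof}

\section{Applications}\label{sec:applications}

We now draw consequences for superactivation (Section~\ref{sec:nogo}), zero-error capacities (Section~\ref{sec:capacities}), and key distillation (Section~\ref{sec:key}).

\subsection{Exact superactivation}\label{sec:nogo}

\begin{theorem}\label{thm:nogo}
Suppose that each of the channels $\cN_1,\ldots,\cN_k$ is PPT, is generalized PPT, or has zero private capacity. The last case includes all two-extendible channels. Then $\cN_1\otimes\cdots\otimes\cN_k$ cannot transmit one private bit or one qubit exactly. This holds for any finite number of uses, and also with public classical communication from Alice to Bob.
\end{theorem}

\begin{proof}
Each $\cN_i$ is zero-error two-extendible, by Theorem~\ref{thm:ppt}, Proposition~\ref{prop:wu}, or Proposition~\ref{prop:private}. So is the classical channel. The claim follows from the third statement of Proposition~\ref{prop:order}.
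\end{proof}

\subsection{Zero-error capacities assisted by PPT channels}\label{sec:capacities}

The min-geometric unextendible entanglement of a channel $\cR_{A\to B}$ is~\cite{SW24}
\begin{equation}
\widehat E^u_{\min}(\cR)\coloneqq\lim_{\alpha\to0^+}\inf_{\mathcal E}\frac12\widehat D_\alpha\!\left(\cR\middle\Vert\Tr_{B_1}\circ\,\mathcal E\right).
\end{equation}
Here $\widehat D_\alpha$ is the geometric R\'enyi relative entropy of channels, and the infimum is over channels $\mathcal E_{A\to B_1B_2}$ with $\Tr_{B_2}\circ\,\mathcal E=\cR$. We use three properties from~\cite[Secs.~IV and~V]{SW24}. This quantity is subadditive under tensor products, it vanishes on two-extendible channels, and it is at least $\log_2m$ if $\cR$ has an exact private code of size $m$.

\begin{corollary}\label{cor:assisted}
Let $\cR$ be any channel, and let $\cN$ be any tensor product of channels as in Theorem~\ref{thm:nogo}. If $\cR^{\otimes n}\otimes\cN$ has an exact private code of size $m$, then
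\begin{equation}
\log_2m\le n\,\widehat E^u_{\min}(\cR).
\end{equation}
\end{corollary}

\begin{proof}
We have $\cN\preceq\cM$ for a two-extendible channel $\cM$. By Proposition~\ref{prop:order}, the channel $\cR^{\otimes n}\otimes\cM$ has an exact private code of size $m$. The three properties above then give the bound.
\end{proof}

The upper bounds of~\cite{SW24} on the forward-assisted zero-error quantum and private capacities thus remain valid when PPT channels and two-extendible channels are free at the same time.

\subsection{Probabilistic one-way distillable key}\label{sec:key}

We say that a state $\rho_{AB}$ \emph{yields exact key} if some protocol using local operations and classical communication from Alice to Bob has the following behavior~\cite{SW24a}. With positive probability Alice announces success. In that case Alice and Bob hold the same uniformly random bit, and this bit is independent of the joint system made of the public message and a purification of $\rho_{AB}$.

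Restrict $A$ to the support of $\rho_A$, and let $\cN_\rho$ be the channel with Choi operator $\rho_A^{-1/2}\rho_{AB}\rho_A^{-1/2}$.

\begin{lemma}\label{lem:state}
If $\rho_{AB}$ yields exact key, then $\cN_\rho$ has an exact private code of size two.
\end{lemma}

\begin{proof}
Alice's key bit $x$ and public message $s$ are the outcome of a measurement $\{\Lambda_{x,s}\}_{x,s}$ on $A$. Fix a message $s$ that announces success and has positive probability, and set
\begin{equation}
\tau_x\coloneqq\big(\rho_A^{1/2}\Lambda_{x,s}\rho_A^{1/2}\big)^T.
\end{equation}
Given the outcome $(x,s)$, the unnormalized states of Bob and of the purifying system are $\cN_\rho(\tau_x)$ and $\cN_\rho^c(\tau_x)$. Correctness requires the former to be orthogonal for $x=0,1$, and secrecy requires the latter to be equal.
\end{proof}

\begin{corollary}
No finite tensor product of PPT states and states that are two-extendible on Bob's side yields exact key.
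\end{corollary}

\begin{proof}
The map $\rho\mapsto\cN_\rho$ respects tensor products, and the filter on $A$ preserves both properties. Now apply Lemma~\ref{lem:state} and Theorem~\ref{thm:nogo}.
\end{proof}

\section{Superactivation with nonzero error}\label{sec:error}

In this section we ask how close to exact a PPT channel and a two-extendible channel can come. Let
\begin{equation}
\eta(\cN)\coloneqq\min_{\mathcal E,\mathcal D}\Tr\!\left[(I-\Phi)\,(\id\otimes(\mathcal D\circ\cN\circ\mathcal E))(\Phi)\right]
\end{equation}
be the smallest infidelity with which $\cN$ transmits a qubit. Here $\Phi$ is a two-qubit state, and the minimum is over encoding and decoding channels. We define
\begin{equation}
\ext(\cN)\coloneqq\inf_{\cM}\eta(\cN\otimes\cM),
\end{equation}
where $\cM$ ranges over two-extendible channels of all finite dimensions.

\subsection{Lower bounds for PPT channels}

We use the following standard cloning bound. Let $\omega$ be the possibly unnormalized two-qubit operator obtained by sending half of $\Phi$ through an encoder, a two-extendible CP map, and a decoder. Then
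\begin{equation}\label{eq:cloning}
\Tr[(I-\Phi)\omega]\ge\tfrac14\Tr[\omega].
\end{equation}
To see this, apply the decoder to both outputs of an extension, and use $\Vert\Phi_{RB_1}+\Phi_{RB_2}\Vert_\infty=3/2$.

\begin{lemma}\label{lem:square}
Let $\Gamma$ be the Choi operator of a PPT channel $\cN_{A\to B}$ with output dimension $b$, and let $\cN'$ be the CP map with Choi operator $\Gamma^2$. Then $\cN-\cN'$ is CP, and $\Tr[\cN'(\rho)]\ge1/b$ for every state $\rho$. If $T_B(\Gamma)=\Gamma$, then $\cN'$ is two-extendible.
\end{lemma}

\begin{proof}
The reduction criterion~\cite{HH99} gives $\Gamma\le\Tr_B[\Gamma]\otimes I_B=I$, and so $\Gamma^2\le\Gamma$. The bound on the trace follows from~\eqref{eq:id3}.

For the last statement, choose the Kraus operators $\vect{K_{\alpha'j}}=\Gamma|\alpha',j\rangle$ for $\cN'$. The resulting dilation $V\colon A\to BA'B'$ has entries
\begin{equation}
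\langle i,\alpha',j|V|\alpha\rangle=\langle\alpha,i|\Gamma|\alpha',j\rangle.
\end{equation}
If $T_B(\Gamma)=\Gamma$, these entries are symmetric in $i$ and $j$. Both marginals of the map $X\mapsto\Tr_{A'}[VXV^\dagger]$ are then equal to $\cN'$.
\end{proof}

\begin{theorem}\label{thm:floor}
Let $\cN$ be a PPT channel with input dimension $a$ and output dimension $b$.
\begin{enumerate}
\item Let $\cM$ be a two-extendible channel, and let $\varphi_0,\varphi_1$ be input states of $\cN\otimes\cM$. Suppose that Bob distinguishes their outputs with average error probability $\varepsilon$, and set $\delta\coloneqq\frac12\Vert(\cN\otimes\cM)^c(\varphi_0-\varphi_1)\Vert_1$. Then
\begin{equation}\label{eq:tradeoff}
2\varepsilon+\delta\sqrt{ab}\ge\frac1b.
\end{equation}
\item We have $\ext(\cN)\ge1/(16ab^3)$.
\item If $T_B(\Gamma^{\cN})=\Gamma^{\cN}$, then $\ext(\cN)\ge1/(4b)$.
\end{enumerate}
\end{theorem}

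\begin{proof}
See Appendix~\ref{app:floor}.
\end{proof}

Applying the theorem to $\cN^{\otimes n}$ shows that the infidelity decays at most exponentially in the number of uses of a PPT channel, however often the two-extendible channel is used.

\subsection{The channel of Smith and Yard}\label{sec:SY}

We now consider the family of PPT channels that comes from the states in~\cite{HPHH08}. Fix an integer $D\ge2$, and let $\zeta\coloneqq e^{2\pi\mathrm{i}/D}$. The input and the output each consist of a key qubit and a $D$-dimensional shield. Define channels $\cK_D$ and $\cF_D$ by the Kraus operators
\begin{align}
K_{ij}&\coloneqq\frac1{\sqrt D}\left(\kb{0,j}{0,i}+\zeta^{ij}\kb{1,i}{1,j}\right),\\
F_i&\coloneqq\kb{1,i}{0,i}+\frac1{\sqrt D}\sum_j\zeta^{ij}\kb{0,j}{1,j},
\end{align}
respectively, where $i,j\in\{0,\ldots,D-1\}$. The first channel keeps the value of the key, and the second flips it. Set
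\begin{equation}
\cP_D\coloneqq(1-p)\cK_D+p\cF_D,\qquad p\coloneqq\frac1{1+\sqrt D}.
\end{equation}
The channel $\cP_2$ is the PPT channel used in~\cite{SY08,PBDW26}.

\begin{lemma}\label{lem:family}
The following statements hold.
\begin{enumerate}
\item The Choi operator of $\cP_D$ is invariant under $T_B$.
\item The operator $\sigma_Z\otimes I$ lies in $\Hid(\cP_D)$ and in $\Hid(\cK_D)$. The operators $\sigma_X\otimes W$ and $\sigma_Y\otimes W$ lie in $\Hid(\cK_D)$ for every $W$.
\item The channel $\frac12(\cK_D+\cF_D)$ is two-extendible.
\item We have $\Vert T\circ\cK_D\Vert_\diamond\le1+D^{-1/2}$, where $T$ is the transpose map.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:family}.
\end{proof}

For the upper bound we use a one-shot form of a known idea, namely that a symmetric channel converts two secret bits into one ebit~\cite{SY08,BO10}.

\begin{lemma}\label{lem:twobits}
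Let $\cR$ be a channel, and let $\tau_0,\tau_1$ be states with $\cR^c(\tau_0)=\cR^c(\tau_1)$. If $\cR(\tau_0)$ and $\cR(\tau_1)$ can be distinguished with average error probability $\varepsilon$, then $\eta(\cR^{\otimes2}\otimes\cC)\le\varepsilon$ for a coin channel $\cC$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:twobits}.
\end{proof}

\begin{theorem}\label{thm:SY}
Let $D\ge2$ and $\beta\coloneqq2\sqrt{p(1-p)}$. For all $n\ge2$,
\begin{equation}\label{eq:SY}
\tfrac19\,\beta^nD^{-\sqrt n/2}\le\ext\!\left(\cP_D^{\otimes n}\right)\le\beta^{\lfloor n/2\rfloor}.
\end{equation}
Moreover, $\ext(\cP_D^{\otimes2})\le p$.
\end{theorem}

\begin{proof}
Fix a two-extendible partner, an encoder, and a decoder. For $s\in\{0,1\}^n$, let $\eta_s\in[0,1]$ be the infidelity when the $k$th use of $\cP_D$ is replaced by $\cK_D$ if $s_k=0$ and by $\cF_D$ if $s_k=1$. The actual infidelity is
\begin{equation}
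\eta=\sum_sp^{|s|}(1-p)^{n-|s|}\eta_s,
\end{equation}
where $|s|$ is the Hamming weight. The third statement of Lemma~\ref{lem:family} and the bound~\eqref{eq:cloning} give $2^{-n}\sum_s\eta_s\ge1/4$.

By Hoeffding's inequality, at most a fraction $e^{-2}$ of the strings have $|s|>n/2+\sqrt n$. Since $p/(1-p)=D^{-1/2}<1$, every other string satisfies
\begin{equation}
p^{|s|}(1-p)^{n-|s|}\ge2^{-n}\beta^nD^{-\sqrt n/2}.
\end{equation}
The lower bound follows because $1/4-e^{-2}>1/9$.

For the upper bounds, let $\ell\coloneqq\lfloor n/2\rfloor$, $\cR\coloneqq\cP_D^{\otimes\ell}$, and $\tau_x\coloneqq(\kb{x}{x}\otimes\pi)^{\otimes\ell}$. The second statement of Lemma~\ref{lem:family} gives $\cR^c(\tau_0)=\cR^c(\tau_1)$. The key bits are flipped independently with probability $p$. A majority vote therefore errs with probability at most $\beta^\ell$ by the Chernoff bound, and with probability $p$ when $\ell=1$. Now apply Lemma~\ref{lem:twobits}.
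\end{proof}

For $D=2$ we have $-\log_2\beta=0.02155\ldots$. Every limit point of $-\frac1n\log_2\ext(\cP_2^{\otimes n})$ thus lies between $0.0107$ and $0.0216$. The lower bound in~\eqref{eq:SY} applies in particular to the original pair of~\cite{SY08}, in which the partner is an erasure channel with erasure probability $1/2$.

\begin{corollary}\label{cor:poly}
For $d\ge16$, the infimum of $\ext(\cN)$ over PPT channels with input and output dimensions at most $d$ lies between $1/(16d^4)$ and $2d^{-1/4}$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:floor}. For the upper bound take $\cP_D^{\otimes2}$ with $D=\lfloor\sqrt d/2\rfloor\ge\sqrt d/4$. Its dimensions are $4D^2\le d$, and $p\le D^{-1/2}\le2d^{-1/4}$.
\end{proof}

\section{Exact activation by a two-extendible channel}\label{sec:activation}

One might suspect that Theorem~\ref{thm:nogo} holds because two-extendible channels are of no use at zero error. This is true of an erasure channel with positive erasure probability. Its hidden space is $\{0\}$, so that any exact code remains exact when the erasure channel is replaced by one that discards its input. The coin channel behaves differently.

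\begin{theorem}\label{thm:activation}
For every $\gamma>0$ there are a channel $\cN$ and a coin channel $\cC$ with the following properties.
\begin{enumerate}
\item The quantum capacity of $\cN$ is at most $\gamma$.
\item For every $n$, no two input states of $\cN^{\otimes n}$ have orthogonal outputs. In particular, no tensor power of the Choi state of $\cN$ yields exact key.
\item One use of $\cN\otimes\cC$ transmits a qubit exactly. One copy of the Choi state of $\cN$ and one use of $\cC$ produce a perfect ebit with certainty.
\end{enumerate}
\end{theorem}

\begin{proof}
The input of $\cN$ consists of a qubit $Q$ and two $D$-dimensional systems $S_1$ and $S_2$. Let $\mathcal H_0\subseteq\cL(QS_1S_2)$ be the span of the operators
\begin{equation}\label{eq:H0}
\sigma_Q\otimes W_{S_1}\otimes I_{S_2}\quad\text{and}\quad\sigma_Q\otimes I_{S_1}\otimes W_{S_2},
\end{equation}
where $\sigma$ is traceless and $W$ is arbitrary. We construct a channel with small capacity whose hidden space is exactly $\mathcal H_0$.

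Let $U|y\rangle\coloneqq2^{-1/2}\sum_x|x,x\oplus y\rangle$ encode $Q$ into two key qubits. Let $\cN_0$ apply $U$ and then $\cK_D^{\otimes2}$, with $S_1$ and $S_2$ as the shields. We have
\begin{align}
2U\sigma_XU^\dagger&=\sigma_X\otimes I+I\otimes\sigma_X,\\
2U\sigma_YU^\dagger&=\sigma_Y\otimes\sigma_Z+\sigma_Z\otimes\sigma_Y,\\
2U\sigma_ZU^\dagger&=\sigma_Z\otimes\sigma_Z-\sigma_Y\otimes\sigma_Y.
\end{align}
By Lemma~\ref{lem:family} and~\eqref{eq:hidtensor}, a term that contains $\sigma_X$ or $\sigma_Y$ is hidden whatever operators accompany it on the shields. The term $\sigma_Z\otimes\sigma_Z$ is hidden if one of the shields carries the identity. Hence $\mathcal H_0\subseteq\Hid(\cN_0)$.

We next use a standard way of realizing a prescribed confusability graph~\cite{Duan09,DSW13}. Let $H_1,\ldots,H_r$ be a Hermitian basis of the orthogonal complement $\mathcal H_0^\perp$, with $\Vert H_j\Vert_\infty\le1$. Since $I\in\mathcal H_0^\perp$, the operators $\Lambda_{j,\pm}\coloneqq(I\pm H_j)/(2r)$ form a measurement and span $\mathcal H_0^\perp$. The channel $\cN_1$ with Kraus operators $\Lambda_{j,\pm}^{1/2}\otimes|j,\pm\rangle$ therefore has $\Hid(\cN_1)=\mathcal H_0$. For $t\in(0,1)$ define
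\begin{equation}
\cN\coloneqq(1-t)\cN_0\oplus t\cN_1.
\end{equation}
The two branches have orthogonal output spaces, so that $\Hid(\cN)=\Hid(\cN_0)\cap\Hid(\cN_1)=\mathcal H_0$.

To prove the first property, recall that the quantum capacity is at most $\log_2\Vert T\circ\cN\Vert_\diamond$~\cite{HW01}. By Lemma~\ref{lem:family},
\begin{equation}
\Vert T\circ\cN\Vert_\diamond\le\big(1+D^{-1/2}\big)^2+t\Vert T\circ\cN_1\Vert_\diamond.
\end{equation}
The right-hand side is at most $2^\gamma$ if we first choose $D$ large and then $t$ small.

To prove the second property, suppose that two inputs of $\cN^{\otimes n}$ have orthogonal outputs. By Lemma~\ref{lem:codes}, some nonzero operator $\kb{v}{w}$ is hidden, so that
\begin{equation}\label{eq:rankone}
\langle w|H^{(1)}\otimes\cdots\otimes H^{(n)}|v\rangle=0
\end{equation}
for all $H^{(k)}\in\mathcal H_0^\perp$. By~\eqref{eq:H0}, the space $\mathcal H_0^\perp$ contains $\kb{q,f_1,f_2}{q',f_1',f_2'}$ whenever $f_1\perp f_1'$ and $f_2\perp f_2'$. Choose each $H^{(k)}$ of this form, with $q$ and $q'$ uniformly random unit vectors and with $(f_1,f_1')$ and $(f_2,f_2')$ uniformly random orthonormal pairs, all independently.

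The left-hand side of~\eqref{eq:rankone} is then $\langle w|g\rangle\langle g'|v\rangle$, where each of $g$ and $g'$, taken by itself, is a product of independent uniformly random unit vectors. A nonzero multilinear form vanishes only on a set of measure zero. Both factors are therefore nonzero almost surely, which contradicts~\eqref{eq:rankone}. The statement about the Choi state follows from Lemma~\ref{lem:state}.

To prove the third property, encode $|y\rangle$ as $|y\rangle_Q|\Phi\rangle_{S_1C_1}|\Phi\rangle_{S_2C_2}$, where $C_1C_2$ is the input of $\cC$. For traceless $\sigma$, the map $\cC^c=\cC$ sends $\sigma\otimes\Phi\otimes\Phi$ to
\begin{equation}
\tfrac12\left(\sigma\otimes\Phi_{S_1C_1}\otimes\pi_{S_2}\right)\oplus\tfrac12\left(\sigma\otimes\pi_{S_1}\otimes\Phi_{S_2C_2}\right).
\end{equation}
This operator lies in $\mathcal H_0\otimes\cL(C_1\oplus C_2)$, and so it is annihilated by $\cN^c$. The Knill--Laflamme conditions thus hold for $\cN\otimes\cC$. If Alice and Bob share the Choi state of $\cN$, then Alice's references for $S_1$ and $S_2$ play the roles of $C_1$ and $C_2$. She sends them through $\cC$, and Bob's decoded qubit is maximally entangled with her reference for $Q$.
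\end{proof}

\section{Conclusion}

\subsection{Summary}

We showed that every finite-dimensional PPT channel has the confusability graph of a two-extendible channel, up to an invertible filter. The no-cloning theorem therefore governs the exact codes of both classes of channels in the Smith--Yard construction, and their superactivation cannot be exact. The same conclusion holds for generalized PPT channels and for channels with zero private capacity, in any combination.

For a PPT channel with two-extendible assistance, we bounded the error from below by an inverse polynomial in the dimensions of the PPT channel alone. For the channel of Smith and Yard, we located the one-qubit error exponent to within a factor of two. We also showed that a two-extendible channel can exactly activate channels with arbitrarily small quantum capacity.

\subsection{Future directions}

The main open question is whether every channel with zero quantum capacity is zero-error two-extendible. A positive answer would exclude exact superactivation altogether. In the other direction, the proof of Theorem~\ref{thm:activation} shows that a zero-capacity channel whose hidden space contains the operators in~\eqref{eq:H0} would give exact superactivation.

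We also do not know whether a PPT channel can increase the zero-error quantum capacity of any other channel. Corollary~\ref{cor:assisted} limits such an increase without excluding it. Finally, it would be interesting to find the correct power of $d$ in Corollary~\ref{cor:poly} and to remove the factor of two from Theorem~\ref{thm:SY}.

\appendix

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

Write $\Gamma\coloneqq\Gamma^{\cN}$ and $\widetilde\Gamma\coloneqq T_B(\Gamma)$, and let $\cN'$ be as in Lemma~\ref{lem:square}. We denote the output system of $\cM$ by $B_M$.

Let us prove the first statement. Let $\{\Lambda_0,\Lambda_1\}$ be Bob's measurement, and set $O\coloneqq\Lambda_0-\Lambda_1$ and $\xi\coloneqq(\varphi_0-\varphi_1)/2$. We estimate
\begin{equation}
\mu\coloneqq\Tr\!\left[O\,(\cN'\otimes\cM)(\xi)\right]
\end{equation}
from both sides. From below,
\begin{align}
\mu&=\frac12\sum_x\Tr\!\left[(I-2\Lambda_{1-x})(\cN'\otimes\cM)(\varphi_x)\right]\\
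&\ge\frac1b-2\varepsilon,\label{eq:mulow}
\end{align}
where the inequality follows from the trace bound in Lemma~\ref{lem:square} and the complete positivity of $\cN-\cN'$.

For the upper bound, write $O=\sum_{i,j}\kb{i}{j}_B\otimes O_{ij}$, and define
\begin{equation}
X_{ij}\coloneqq\Tr_{B_M}\!\left[O_{ij}\,(\id_A\otimes\cM)(\xi)\right]\in\cL(A).
\end{equation}
By~\eqref{eq:id2},
\begin{equation}
\mu=\sum_{i,j}\langle j|\cN'(X_{ij})|i\rangle=\sum_{i,j}\Tr\!\left[\widetilde\Gamma X_{ij}^T\widetilde\Gamma\,\kb{j}{i}_B\right].
\end{equation}
Since $\widetilde\Gamma\ge0$, the Cauchy--Schwarz inequality gives $|\mu|^2\le\mu_1\mu_2$, where
\begin{align}
\mu_1&\coloneqq\sum_{i,j}\big\Vert\widetilde\Gamma^{1/2}\kb{j}{i}_B\widetilde\Gamma^{1/2}\big\Vert_2^2,\\
\mu_2&\coloneqq\sum_{i,j}\big\Vert\widetilde\Gamma^{1/2}X_{ij}^T\widetilde\Gamma^{1/2}\big\Vert_2^2.
\end{align}
We have $\mu_1=\Tr[(\Tr_B\widetilde\Gamma)^2]=a$. By~\eqref{eq:id1} and~\eqref{eq:HS},
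\begin{equation}
\mu_2=\sum_{i,j}\Vert\cN^c(X_{ij})\Vert_2^2=\nu(\Xi)^2,
\end{equation}
where $\Xi\coloneqq(\cN^c\otimes\cM)(\xi)$ and $\nu$ is the seminorm
\begin{equation}
\nu(W)\coloneqq\Big(\sum_{i,j}\big\Vert\Tr_{B_M}[O_{ij}W]\big\Vert_2^2\Big)^{1/2}.
\end{equation}
The operator $\Xi$ is Hermitian, and $\Vert\Xi\Vert_1\le\delta$ because $\cM$ is antidegradable. For a pure state $\psi$ on $EB_M$ with marginal $\tau$ on $B_M$, the Schmidt decomposition gives
\begin{equation}
\nu(\psi)^2=\sum_{i,j}\Tr\big[\tau O_{ij}\tau O_{ij}^\dagger\big]\le\Tr\!\left[\tau\Tr_B[O^2]\right]\le b,
\end{equation}
where we used $\tau\le I$ and $O^2\le I$. Applying the triangle inequality to the spectral decomposition of $\Xi$, we obtain $\nu(\Xi)\le\delta\sqrt b$. Hence $|\mu|\le\delta\sqrt{ab}$, which together with~\eqref{eq:mulow} proves~\eqref{eq:tradeoff}.

For the second statement, consider an encoder $\mathcal E$ and a decoder with infidelity $\eta<1$. Let $\varphi_x\coloneqq\mathcal E(\kb{x}{x})$, and let Bob measure his decoded qubit in the computational basis. The projection onto unequal outcomes on the reference $R$ and the decoded qubit $B'$ is at most $I-\Phi$, and so $\varepsilon\le\eta$.

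Let $\psi_{RB'E'}$ be the pure state obtained by applying isometric extensions of the encoder, the channels, and the decoder to $\Phi$. There is a pure state $\theta_{E'}$ such that $\psi$ has fidelity $1-\eta$ with $\Phi\otimes\theta$. Then $\Vert\psi-\Phi\otimes\theta\Vert_1=2\sqrt\eta$. The operator $(\cN\otimes\cM)^c(\xi)$ is a marginal of $\Tr_{RB'}[(\sigma_Z)_R\,\psi]$, and the latter expression vanishes when $\psi$ is replaced by $\Phi\otimes\theta$. It follows that $\delta\le2\sqrt\eta$. Now~\eqref{eq:tradeoff} gives
\begin{equation}
\frac1b\le2\eta+2\sqrt{ab\eta}\le4\sqrt{ab\eta},
\end{equation}
so that $\eta\ge1/(16ab^3)$.

For the third statement, let $\omega$ be the final two-qubit state of a protocol, and let $\omega'$ be the operator obtained by replacing $\cN$ with $\cN'$. By Lemma~\ref{lem:square}, we have $\omega'\le\omega$ and $\Tr[\omega']\ge1/b$, and $\cN'\otimes\cM$ is two-extendible. The bound~\eqref{eq:cloning} then gives
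\begin{equation}
\Tr[(I-\Phi)\omega]\ge\Tr[(I-\Phi)\omega']\ge\frac1{4b}.
\end{equation}

\section{Proof of Lemma~\ref{lem:family}}\label{app:family}

We write the basis vectors of $AB$ as $|xi,yj\rangle$, where $x$ and $y$ are the key values. Then
\begin{align}
\vect{K_{ij}}&=D^{-1/2}\left(|0i,0j\rangle+\zeta^{ij}|1j,1i\rangle\right),\label{eq:vecK}\\
\vect{F_i}&=|0i,1i\rangle+D^{-1/2}\sum_j\zeta^{ij}|1j,0j\rangle.\label{eq:vecF}
\end{align}
Define
\begin{equation}
\Theta\coloneqq\frac1D\sum_{i,j}\zeta^{ij}\kb{1j,1i}{0i,0j}+\text{h.c.}
\end{equation}
Using the unitarity of the Fourier matrix, we find that
\begin{equation}\label{eq:chois}
\Gamma^{\cK_D}=\Delta_{\cK}+\Theta,\qquad\Gamma^{\cF_D}=\Delta_{\cF}+\sqrt D\,T_B(\Theta),
\end{equation}
where $\Delta_{\cK}$ and $\Delta_{\cF}$ are diagonal in the product basis. Since $p\sqrt D=1-p$, the off-diagonal part of $\Gamma^{\cP_D}$ is $(1-p)(\Theta+T_B(\Theta))$. This proves the first statement.

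Split each vector in~\eqref{eq:vecK} and~\eqref{eq:vecF} according to the key value on $A$. The parts with key value $0$ are mutually orthogonal, the parts with key value $1$ are mutually orthogonal, and the two parts of each vector have equal norms. All matrix elements of $(\sigma_Z\otimes I)_A$ between these vectors therefore vanish. By~\eqref{eq:hid}, the operator $\sigma_Z\otimes I$ is hidden for both $\cP_D$ and $\cK_D$. Furthermore, the operators $K_{ij}^\dagger K_{kl}$ are block diagonal in the key, so that every operator that is off-diagonal in the key is hidden for $\cK_D$. This proves the second statement.

The vectors in~\eqref{eq:vecK} and~\eqref{eq:vecF} are mutually orthogonal, with squared norms $2/D$ and $2$, respectively. Hence
\begin{align}
\big(\Gamma^{\cP_D}\big)^2&=\frac{2(1-p)^2}D\,\Gamma^{\cK_D}+2p^2\,\Gamma^{\cF_D}\\
&=2p^2\left(\Gamma^{\cK_D}+\Gamma^{\cF_D}\right),
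\end{align}
and the third statement follows from the first and Lemma~\ref{lem:square}.

Finally,~\eqref{eq:chois} gives
\begin{equation}
T_B\big(\Gamma^{\cK_D}\big)=\Delta_{\cK}+\frac1{2\sqrt D}\left(\Gamma^{\cF_D}-\sigma_Z\Gamma^{\cF_D}\sigma_Z\right),
\end{equation}
where $\sigma_Z$ acts on the output key. Each of $\Delta_{\cK}$, $\Gamma^{\cF_D}$, and $\sigma_Z\Gamma^{\cF_D}\sigma_Z$ is the Choi operator of a channel. The fourth statement follows from the triangle inequality.

\section{Proof of Lemma~\ref{lem:twobits}}\label{app:twobits}

Choose purifications $|\tau_x\rangle_{AC}$ in which $C$ contains a copy of the bit $x$. Alice encodes
\begin{equation}
|y\rangle\mapsto\frac1{\sqrt2}\sum_x|\tau_{x\oplus y}\rangle_{A_1C_1}|\tau_x\rangle_{A_2C_2}.
\end{equation}
She sends $A_1$ and $A_2$ through the two copies of $\cR$, and she sends $C_1C_2$ through $\cC$. The encoding is symmetric under exchange of the two blocks, so we may assume that Bob receives $C_1$.

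Let $|\psi_x\rangle_{BCE}$ be the result of applying an isometric extension of $\cR$ to $|\tau_x\rangle$. The two vectors have the same marginal on $E$, and thus
\begin{equation}
|\psi_x\rangle=\sum_k\sqrt{\lambda_k}\,|f_{x,k}\rangle_{BC}|e_k\rangle_E.
\end{equation}
The whole family $\{f_{x,k}\}_{x,k}$ is orthonormal, because $C$ contains a copy of $x$. On the first block, Bob applies an isometry that extends $|f_{x,k}\rangle\mapsto|x\rangle|k\rangle$, and he discards the second register. After $C_2$ and the environments are traced out, the state of the reference, Bob's qubit, and $B_2$ is
\begin{equation}
\frac12\sum_x\left(I\otimes\sigma_X^x\right)\Phi\left(I\otimes\sigma_X^x\right)\otimes\cR(\tau_x).
\end{equation}
Bob estimates $x$ from $B_2$ and applies the corresponding correction. The final state is $\Phi$ whenever his estimate is right, and so the infidelity is at most $\varepsilon$.

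\end{document}
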